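\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\title{Broadcast Channel Synthesis from Shared Randomness: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inner bound of Managoli and Prabhakaran for synthesising a two-user, finite-alphabet broadcast channel from a common message and two independent sources of shared randomness. The original proof rests on the output statistics of random binning and on Slepian--Wolf decoding. The present one bounds the fidelity of a single random codebook, following a method of Yassaee, and uses only the Cauchy--Schwarz inequality, Jensen's inequality and the law of large numbers. It covers the whole region, and gives exponentially small error when the rate inequalities are strict. We also shorten the proof of their lower bound on the communication rate.
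\end{abstract}

\section{Introduction}

\subsection{Motivation and Related Works}
To \emph{synthesise} a noisy channel is to reproduce its input-output statistics, up to vanishing total variation distance, from noiseless communication and randomness. Cuff~\cite{cuff} found the optimal rates for point-to-point and broadcast channels when all terminals see the same randomness. Kurri, Prabhakaran and Sarwate~\cite{kurri} studied a model with no input, in which a coordinator shares a separate random string with each output terminal. Managoli and Prabhakaran~\cite{mp} added an input to this model. Their main theorem is an inner bound on the rate region, and they complement it with a lower bound on the communication rate.

The only proof of this inner bound that we know of is the one in~\cite{mp}. Like its predecessor in~\cite{kurri}, it uses the Output Statistics of Random Binning (OSRB) framework~\cite{osrb}. It assigns seven bin indices, invokes the OSRB theorem twice, and appeals to the Slepian--Wolf theorem at both output terminals. Three extra shared random variables then have to be removed, and the binning rates eliminated from a system of inequalities.

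The proof given here needs none of these steps. Each output terminal looks up its codewords in a table, so there is no decoding error to analyse. The synthesised distribution is compared directly with the target, without typical sets or a covering lemma. All the rate conditions come from one identity, \eqref{eq:overlap} below, which gives the mean weight of one codeword triple conditioned on another.

The ingredients are due to earlier authors. The XOR that turns shared randomness into common randomness is used in~\cite{kurri,mp}. A layered codebook like ours is described informally in~\cite[Fig.~3]{kurri}, for the case of no input and plentiful shared randomness. Our encoder is a likelihood encoder~\cite{cuff,song}. Weighting independently drawn codewords by a likelihood ratio, and applying Jensen's inequality conditionally on one codeword, are ideas of Yassaee, Aref and Gohari~\cite{yag}. The closest work in method is that of Yassaee~\cite{fidelity}, who combined these ideas with fidelity and the Cauchy--Schwarz inequality to treat channel synthesis and secrecy problems. Our contribution is to show that, with a suitably indexed codebook, one such estimate yields the entire region of~\cite{mp}. No result of these papers is assumed.

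\subsection{Notation}
\begin{itemize}
\item All alphabets, including auxiliary ones, are finite. Logarithms are to base 2, and $\|p-q\|_{\mathrm{TV}}=\frac12\sum|p-q|$.
\item We abbreviate $S=(X,Y,Z)$ and $C=(U,V,W)$.
\item Sequences of length $n$ are written as $X^n$ or in boldface, as in $\bs=(\bx,\by,\bz)$ and $\bc=(\bu,\bv,\bw)$. A single-letter probability mass function (p.m.f.) with boldface arguments denotes its $n$-fold product.
\end{itemize}

\section{Problem Statement}
The model is that of~\cite{mp}. Fix a target p.m.f.\ $q=q_Xq_{YZ|X}$. There are three terminals $P_1,P_2,P_3$ and three independent random objects: an input $X^n$, i.i.d.\ with p.m.f.\ $q_X$, and uniform strings $\Theta_1,\Theta_2$ of $nR_1$ and $nR_2$ bits. Terminal $P_1$ sees all three and broadcasts a string $M$ of $nR$ bits. Then $P_2$ forms $Y^n$ from $(M,\Theta_1)$, and $P_3$ forms $Z^n$ from $(M,\Theta_2)$. Lengths of bit strings are rounded down throughout.

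Private randomisation is free. An $(R,R_1,R_2,n)$-code therefore consists of three kernels $p_{M|X^n\Theta_1\Theta_2}$, $p_{Y^n|M\Theta_1}$ and $p_{Z^n|M\Theta_2}$, applied independently. Its \emph{error} is
\begin{align*}
\varepsilon_n=\|p_{X^nY^nZ^n}-q^{\otimes n}\|_{\mathrm{TV}}.
\end{align*}
A rate triple is \emph{achievable} if it admits codes with $\varepsilon_n\to0$. We write $\mathcal{R}$ for the closure of the set of achievable triples, and $R_{\mathrm{opt}}$ for the infimum of $R$ over $\mathcal{R}$.

\section{Results}

\subsection{Inner Bound}
Let $\mathcal{D}$ be the set of p.m.f.s
\begin{align}
p=q_X\,p_{UVW|X}\,p_{Y|UV}\,p_{Z|UW}\quad\text{with }p_{XYZ}=q.\label{eq:D}
\end{align}

\begin{theorem}[{\cite[Theorem 1]{mp}}]\label{th:inner}
Let $R,R_1,R_2\ge0$. If some $p\in\mathcal{D}$ satisfies
\begin{align*}
R&\ge I(V;W|U)+I(C;X),\\
2R&\ge I(V;W|U)+I(C;X)+I(U;S),\\
R+R_1&\ge I(U,V;S),\\
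R+R_2&\ge I(U,W;S),\\
R+R_1+R_2&\ge I(V;W|U)+I(C;S),\\
2R+R_1+R_2&\ge I(V;W|U)+I(C;S)+I(U;S),
\end{align*}
then $(R,R_1,R_2)\in\mathcal{R}$.
\end{theorem}

The proof is in Section~\ref{sec:inner}. In the scheme, a part of the message of rate $t$ carries an XOR of shared bits. The rest selects a codeword triple $\bc$ with probability proportional to
\begin{align*}
\frac{p(\bu,\bv,\bw|\bx)}{p(\bu)\,p(\bv|\bu)\,p(\bw|\bu)}.
\end{align*}
The same analysis controls the speed of convergence, as shown in the Appendix.

\begin{corollary}\label{cor:exp}
If the six inequalities of Theorem~\ref{th:inner} hold strictly, there are $(R,R_1,R_2,n)$-codes with $\varepsilon_n\le2^{-\gamma n}$ for some $\gamma>0$ and all large $n$.
\end{corollary}

\subsection{Lower Bound}
Define
\begin{align}
&K(U;X,Y,Z)=I(Y;Z|U)+I(U,Y,Z;X)\label{eq:K1}\\
&\quad=H(X)+H(Y|U)+H(Z|U)-H(X,Y,Z|U).\label{eq:K2}
\end{align}

\begin{theorem}[{\cite[Theorem 2]{mp}}]\label{th:lower}
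With $S\sim q$,
\begin{align*}
R_{\mathrm{opt}}\ge\min_{p_{U|S}}\max\Big\{K(U;S),\ \frac{K(U;S)+I(U;S)}{2}\Big\},
\end{align*}
where $U$ takes at most $|\mathcal{X}||\mathcal{Y}||\mathcal{Z}|+3$ values.
\end{theorem}

The proof, in Section~\ref{sec:lower}, is independent of the inner bound. It condenses the argument of~\cite{mp}, the main change being that past inputs are included in the auxiliary variable.

\section{Special Cases}
We note what the scheme becomes in the three cases singled out in~\cite{mp}.

\subsubsection{Point-to-Point Channel}
Let $Z,U,W$ be constant. No XOR is sent, and the selection weight is proportional to $p(\bx|\bv)$. This is the encoder of~\cite{cuff}.

\subsubsection{No Input}
For constant $X$, Theorem~\ref{th:inner} is~\cite[Theorem 1]{kurri}, which thus also gets a proof without binning. The weight is $p(\bv,\bw|\bu)/(p(\bv|\bu)p(\bw|\bu))$. Its only task is to make $\bv$ and $\bw$ dependent given $\bu$, which explains the term $I(V;W|U)$.

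\subsubsection{$Y=Z$}
Take $U=Y$ and $V,W$ constant. The six inequalities hold at $R=I(X;Y)+\frac12H(Y|X)$ and $R_1=R_2=\frac12H(Y|X)$. The choice \eqref{eq:t} below gives $t=\frac12H(Y|X)$, so every shared bit enters the XOR, as in the scheme given for this case in~\cite{mp}.

\section{Proofs}

\subsection{Proof of Inner Bound}\label{sec:inner}

\textbf{Rates.} Set
\begin{align}
t=\max\{0,\,I(U;S)-R\}.\label{eq:t}
\end{align}
Then
\begin{align}
\begin{split}
R-t&\ge I(V;W|U)+I(C;X),\\
R+t&\ge I(U;S),\\
R+R_1&\ge I(U,V;S),\\
R+R_2&\ge I(U,W;S),\\
R+R_1+R_2-t&\ge I(V;W|U)+I(C;S).
\end{split}\label{eq:five}
\end{align}
Indeed, the first and last lines are the first and fifth hypotheses if $t=0$, and the second and sixth if $t>0$. The first, third and fourth lines give $t\le\min\{R,R_1,R_2\}$. Since $\mathcal{R}$ is closed, we may increase $R$ slightly, keeping $t$ fixed, and assume that all of \eqref{eq:five} is strict.

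\smallskip
\textbf{Codebook.} A bar over a string denotes its first $nt$ bits. An \emph{index} is a triple $a=(m,\theta_1,\theta_2)$ with $\bar m=\bar\theta_1\oplus\bar\theta_2$.

For each message $m$ and each $nt$-bit string $k$, draw $\bU(m,k)\sim p(\bu)$ independently. Given these, draw independently, for all $(m,\theta_1)$ and all $(m,\theta_2)$,
\begin{align*}
\bV(m,\theta_1)&\sim p\big(\bv\,|\,\bU(m,\bar\theta_1)\big),\\
\bW(m,\theta_2)&\sim p\big(\bw\,|\,\bU(m,\bar m\oplus\bar\theta_2)\big).
\end{align*}
An index $a$ points to three entries,
\begin{align*}
\bC_a=\big(\bU(m,\bar\theta_1),\bV(m,\theta_1),\bW(m,\theta_2)\big),
\end{align*}
whose joint p.m.f.\ is $r(\bc)=p(\bu)p(\bv|\bu)p(\bw|\bu)$.

The left sides of \eqref{eq:five} count the following objects:
\begin{align*}
L&=2^{nR-nt}&&\text{indices with given }\theta_1,\theta_2,\\
N_U&=2^{nR+nt}&&\bU\text{-entries},\\
N_{UV}&=2^{nR+nR_1}&&\bV\text{-entries},\\
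N_{UW}&=2^{nR+nR_2}&&\bW\text{-entries},\\
N_{UVW}&=2^{nR+nR_1+nR_2-nt}&&\text{indices in all}.
\end{align*}
We write $N=N_{UVW}$. Below, $\bx$ and $\bs$ range over sequences of positive probability under $q$, and $\bc$ ranges over the support of $r$, which contains that of $p(\bc)$. Define the weights
\begin{align*}
\ell(\bc,\bx)=\frac{p(\bc|\bx)}{r(\bc)},\qquad
\ell(\bc,\bs)=\frac{p(\bc|\bs)}{r(\bc)}.
\end{align*}

\smallskip
\textbf{Protocol.} On seeing $(\bx,\theta_1,\theta_2)$, terminal $P_1$ picks one of the $L$ indices $a=(m,\theta_1,\theta_2)$ with probability proportional to $\ell(\bC_a,\bx)$, or arbitrarily if all these weights vanish. It sends $m$. Let $\bC_a=(\bu,\bv,\bw)$. Terminal $P_2$ looks up $(\bu,\bv)$ using $(m,\theta_1)$ and samples from $p(\by|\bu,\bv)$. Terminal $P_3$ looks up $(\bu,\bw)$ using $(m,\theta_2)$ and samples from $p(\bz|\bu,\bw)$.

\smallskip
\textbf{A fixed codebook.} Let $P$ be the resulting p.m.f.\ of $S^n$, and let $F=\sum_\bs\sqrt{P(\bs)q(\bs)}$ be its fidelity to the target. Writing $|P-q|=|\sqrt P-\sqrt q|(\sqrt P+\sqrt q)$ and applying Cauchy--Schwarz gives
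\begin{align}
\varepsilon_n\le\tfrac12\sqrt{(2-2F)(2+2F)}=\sqrt{1-F^2}.\label{eq:tv}
\end{align}
It therefore suffices to show that $\E F\to1$, where the mean is over codebooks.

Consider the two averages
\begin{align*}
A_a(\bx)=\frac1L\sum_{b\sim a}\ell(\bC_b,\bx),\qquad
B(\bs)=\frac1N\sum_{b}\ell(\bC_b,\bs),
\end{align*}
where $b\sim a$ means that the index $b$ has the same $(\theta_1,\theta_2)$ as $a$. Each pair $(\theta_1,\theta_2)$ has probability $L/N$. So, given $\bx$, the index $a$ is used with probability at least $\ell(\bC_a,\bx)/(NA_a(\bx))$. Here and below, a fraction with zero numerator is read as zero. By \eqref{eq:D},
\begin{align*}
q(\bx)\,\ell(\bc,\bx)\,p(\by|\bu,\bv)\,p(\bz|\bu,\bw)=q(\bs)\,\ell(\bc,\bs).
\end{align*}
This gives the first of the following bounds, and the definition of $B$ gives the second:
\begin{align*}
P(\bs)\ge\frac{q(\bs)}N\sum_a\frac{\ell(\bC_a,\bs)}{A_a(\bx)},\quad
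q(\bs)\ge\frac{q(\bs)}N\sum_a\frac{\ell(\bC_a,\bs)}{B(\bs)}.
\end{align*}
Both denominators are positive whenever $\ell(\bC_a,\bs)>0$. Multiply the two bounds, take square roots, and use Cauchy--Schwarz followed by $\sqrt{A_aB}\le(A_a+B)/2$. Summing over $\bs$,
\begin{align}
F\ge\frac1N\sum_a\sum_\bs q(\bs)\,\ell(\bC_a,\bs)\,\frac{2}{A_a(\bx)+B(\bs)}.\label{eq:F}
\end{align}

\smallskip
\textbf{The mean of the denominator.} Fix $a$ and $\bs$, and condition on $\bC_a=\bc$. Say that an index $b$ \emph{shares} an entry with $a$ if both point to the same position in the codebook. Sharing the $\bV$-entry means having the same $(m,\theta_1)$, and sharing the $\bW$-entry means having the same $(m,\theta_2)$. Either implies sharing the $\bU$-entry, and both together imply $b=a$. Hence the set $T$ of shared entries is one of
\begin{align*}
\emptyset,\quad U,\quad UV,\quad UW,\quad UVW.
\end{align*}
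Let $\bc_T$ denote the corresponding components of $\bc$. The unshared entries of $\bC_b$ are fresh draws, with $\bV$ and $\bW$ conditionally independent given $\bU$. So $\bC_b$ has conditional p.m.f.\ $r(\cdot\,|\,\bc_T)$, and
\begin{align}
\E[\ell(\bC_b,\bs)\,|\,\bC_a=\bc]
&=\sum_{\bc':\,\bc'_T=\bc_T}\frac{r(\bc')}{r(\bc_T)}\,\frac{p(\bc'|\bs)}{r(\bc')}\nonumber\\
&=\frac{p(\bc_T|\bs)}{r(\bc_T)}.\label{eq:overlap}
\end{align}
This equals $1$ for $T=\emptyset$. The same identity holds with $\bx$ in place of $\bs$.

In $A_a$, every $b\ne a$ has a different message from $a$, and so has $T=\emptyset$. In $B$, a given $T\neq\emptyset$ occurs for at most a fraction $1/N_T$ of the indices, because all entries of one kind are pointed to equally often. Therefore
\begin{align}
\E[A_a(\bx)+B(\bs)\,|\,\bC_a=\bc]\le2+\xi(\bc,\bs),\label{eq:mean}
\end{align}
where
\begin{align}
\xi(\bc,\bs)=\frac{p(\bc|\bx)}{L\,r(\bc)}+\sum_{T}\frac{p(\bc_T|\bs)}{N_T\,r(\bc_T)}\label{eq:xi}
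\end{align}
and $T$ runs over $U,UV,UW,UVW$.

\smallskip
\textbf{Conclusion.} Take the mean of \eqref{eq:F}, conditioning the $a$-th term on $\bC_a=\bc$. This event has probability $r(\bc)$, and $r(\bc)q(\bs)\ell(\bc,\bs)=p(\bc,\bs)$. Jensen's inequality for the reciprocal and \eqref{eq:mean} give
\begin{align}
\E F\ge\sum_{\bc,\bs}p(\bc,\bs)\,\frac{2}{2+\xi(\bc,\bs)}.\label{eq:main}
\end{align}

Under $p(\bc,\bs)$, the logarithms of the five ratios $p(\bc|\bx)/r(\bc)$ and $p(\bc_T|\bs)/r(\bc_T)$ are sums of $n$ bounded i.i.d.\ terms. The p.m.f.s $r$ and $p$ have the same marginals on $U$, $UV$ and $UW$, while $\log(p(C)/r(C))$ has mean $I(V;W|U)$. So the five per-letter means are, in order, the right sides of \eqref{eq:five}. The growth rates of $L,N_U,N_{UV},N_{UW},N_{UVW}$ are the left sides, which are strictly larger. By the weak law of large numbers, every term of \eqref{eq:xi} tends to $0$ in probability.

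Thus the right side of \eqref{eq:main} tends to $1$. For each $n$, fix a codebook with $F\ge\E F$. By \eqref{eq:tv}, these codes have $\varepsilon_n\to0$. \hfill\IEEEQED

\subsection{Proof of Lower Bound}\label{sec:lower}
Take $(R,R_1,R_2,n)$-codes with $\varepsilon_n\to0$. Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else, and put $U=(M,S^{J-1},J)$. By the chain rule, and since conditioning reduces entropy,
\begin{align*}
H(X^n)&=nH(X_J),&H(S^n|M)&=nH(S_J|U),\\
H(Y^n|M)&\ge nH(Y_J|U),&H(Z^n|M)&\ge nH(Z_J|U).
\end{align*}
Consequently,
\begin{align}
nR&\ge I(M;X^n,\Theta_1,\Theta_2)\ge K(M;X^n,\Theta_1,\Theta_2)\nonumber\\
&\ge K(M;X^n,Y^n,Z^n)\ge nK(U;S_J).\label{eq:c1}
\end{align}
The second step uses \eqref{eq:K2} and the independence of $X^n,\Theta_1,\Theta_2$. The third is data processing in each term of \eqref{eq:K1}. The fourth uses \eqref{eq:K2} and the four relations above.

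Next, $S^n$ can be coupled with a sample of $q^{\otimes n}$ so that they differ with probability $\varepsilon_n$. Fano's inequality then gives $H(S^n)\ge nH(q)-1-n\varepsilon_n\log d$, where $d=|\mathcal{X}||\mathcal{Y}||\mathcal{Z}|$. Hence
\begin{align}
R\ge\tfrac1nI(M;S^n)\ge H(q)-H(S_J|U)-o(1).\label{eq:c2}
\end{align}

The right sides of \eqref{eq:c1} and \eqref{eq:c2} depend on $U$ only through the mean, over $u\sim p_U$, of the vector formed by
\begin{gather*}
p_{S_J|U=u},\qquad H(S_J|U=u),\\
H(Y_J|U=u)+H(Z_J|U=u).
\end{gather*}
This vector lies in an affine space of dimension $d+1$. By Carath\'eodory's theorem, its mean is a convex combination of at most $d+2$ of its values. We may therefore replace $U$ by a variable on $\{1,\ldots,d+2\}$.

Along a subsequence, the p.m.f.\ of $(U,S_J)$ now converges. The $S$-marginal of the limit is $q$, because $\|p_{S_J}-q\|_{\mathrm{TV}}\le\varepsilon_n$. By continuity of entropy, the limit satisfies $R\ge K(U;S)$ and $R\ge I(U;S)$, so $R$ is also at least their average. Every achievable triple thus obeys the bound of Theorem~\ref{th:lower}, and so does every point of the closure $\mathcal{R}$. \hfill\IEEEQED

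\begin{thebibliography}{9}
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.
\bibitem{kurri} G. R. Kurri, V. M. Prabhakaran, and A. D. Sarwate, ``Coordination through shared randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, pp.~4948--4974, 2021.
\bibitem{mp} M. A. Managoli and V. M. Prabhakaran, ``Broadcast channel synthesis from shared randomness,'' arXiv:2405.05211, 2024.
\bibitem{osrb} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6760--6786, 2014.
\bibitem{song} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522, 2014.
\bibitem{yag} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013; arXiv:1303.0696.
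\bibitem{fidelity} M. H. Yassaee, ``One-shot achievability via fidelity,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
\end{thebibliography}

\appendix[Proof of Corollary~\ref{cor:exp}]
The six inequalities still hold at $R-\delta\ge0$ for some $\delta>0$. Choose $t$ by \eqref{eq:t} with $R-\delta$ in place of $R$. Then \eqref{eq:five} is strict at $R$ itself, and the construction of Section~\ref{sec:inner} applies at the given rates.

Let $\xi_1,\ldots,\xi_5$ be the terms of \eqref{eq:xi}, and let $\E_p$ denote the mean under $p(\bc,\bs)$. For $0<\lambda\le1$, \eqref{eq:main} gives
\begin{align*}
1-\E F\le\E_p\min\{1,\xi\}\le\sum_{j=1}^5\E_p\,\xi_j^\lambda.
\end{align*}
Up to a bounded factor due to rounding, each $\xi_j$ has the form $2^{G_1+\cdots+G_n}$, where the $G_i$ are bounded and i.i.d.\ with negative mean. For small $\lambda$ we have $\E_p2^{\lambda G_1}<1$ in all five cases, so $1-\E F$ decays exponentially. By \eqref{eq:tv}, a codebook with $F\ge\E F$ has $\varepsilon_n\le\sqrt{2(1-\E F)}$. \hfill\IEEEQED

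\end{document}
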